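\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,tikz,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\title{H\"older-Type Divergences without an Assumed Functional Form:
Weighted Symmetry and Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{H\"older-Type Divergences without an Assumed Functional Form}
\institute{}
\maketitle

\begin{abstract}
The H\"older divergence, the functional density power divergence, and the
$\xi$-H\"older divergence compare data and model through the same two
integrals. Their existing characterizations postulate a form of this kind.
We derive it. Consider any strictly proper score for functions on a cube that
are bounded away from zero and infinity, and assume that it is jointly
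continuous, with the weak topology in the data argument. Suppose that its
divergence is invariant under measure-preserving maps and under one change of
variables combined with a reweighting, where the Jacobian and the weight are
continuous and not both constant. We prove that the divergence is then a
function of the density power integrals of one real order $\gamma$, or of their
logarithmic limits, and we list all possibilities. If only the estimators are
equivariant, they are those of a listed divergence up to ties, or maximum
likelihood among models of the correct mass. For continuous scores on bounded,
compactly supported functions on $\R^d$, $d\geq2$, affine invariance and one
smooth weighted invariance with nonconstant Jacobian characterize the H\"older
score up to a power transformation.
\end{abstract}

\section{Introduction}
\begin{figure}[tb]
\centering
\begin{tikzpicture}[scale=0.85]
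\draw[rounded corners,fill=black!4] (-4.8,-1.8) rectangle (4.8,2.4);
\draw[fill=black!10] (0,0) ellipse (4.1 and 1.6);
\draw (-1.2,-0.25) ellipse (2 and 0.85);
\draw (1.2,-0.25) ellipse (2 and 0.85);
\node at (0,2) {H\"older type (Theorem \ref{thm:main})};
\node at (0,1.1) {$\xi$-H\"older};
\node at (-1.9,-0.25) {H\"older};
\node at (1.9,-0.25) {FDPD};
\node at (0,-0.25) {JHHB};
\end{tikzpicture}
\caption{Continuous scores of order $\gamma>0$, up to increasing transformations.}
\label{fig:map}
\end{figure}
The density power divergence (DPD) \cite{BHHJ} and the $\gamma$-divergence
\cite{FE,JHHB} are standard robust substitutes for the Kullback--Leibler (KL)
divergence. They are non-kernel divergences: the data enter only through
averages, so no density estimate is needed. Both belong to two families with
functional parameters, the H\"older divergence \cite{KF} and the functional
density power divergence (FDPD) \cite{Ray}. Kobayashi \cite{Kob} showed that
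these families meet in the JHHB family of Jones et al.\ \cite{JHHB}, and placed
both inside the $\xi$-H\"older divergence (Fig.~\ref{fig:map}). All of them
compare data $g$ with a model $f$ through $\int gf^\gamma$ and
$\int f^{1+\gamma}$, and all are nonnegative because of H\"older's inequality.

The known characterizations of these families do not explain why two integrals
should suffice, because each starts from a formula. Fujisawa and Eguchi
\cite{FE} and Kanamori and Fujisawa \cite{KF} assume a smooth score of the form
$T(\int gU(f),\int V(f))$. The extension to negative powers \cite{Kan} and the
recent application \cite{Hino} stay in this class. Jana and Basu \cite{JB}
assume a single integral, Ray et al.\ \cite{Ray} assume the three terms of the
DPD, and Kobayashi \cite{Kob} assumes the algebraic shape of the H\"older
score. Csisz\'ar's axioms \cite{Csi} assume no formula, but they lead to
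separable distances and so exclude the $\gamma$-divergence. Affine invariance
cannot replace the assumed form. It fails for most FDPDs \cite{Kob}, and it
holds for scores outside all these families (Remark~\ref{rem:affine}).

We show that a different symmetry does replace it. The KL divergence is
unchanged by a change of variables. The Itakura--Saito divergence is unchanged
when $g$ and $f$ are multiplied by a common weight function. Every divergence
in Fig.~\ref{fig:map} is unchanged by a combination of the two operations: a
change of variables with Jacobian $J$ is compensated exactly by the additional
weight $J^{-\gamma/(1+\gamma)}$. Our main result is a converse, in which the
exponent, the form of the weight, and the form of the score are all conclusions.

We begin by determining all continuous, strictly proper scores built from the
two integrals, for positive and negative $\gamma$ (Theorem~\ref{thm:list}).
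We call them scores of H\"older type. We then consider an arbitrary continuous
non-kernel divergence for functions on a cube that are bounded away from zero
and infinity. If it is invariant under measure-preserving maps and under a
single weighted change of variables whose weight and Jacobian are continuous
and not both constant, then it is of H\"older type (Theorem~\ref{thm:main}).
A corresponding statement for estimators needs only their equivariance. The
classification covers negative $\gamma$ and the $\alpha\beta$-divergences, the
two directions proposed in \cite{Kob}. Last, for continuous scores on bounded,
compactly supported functions on $\R^d$ with $d\geq2$, we characterize the
H\"older score by affine invariance and one smooth weighted invariance with
nonconstant Jacobian (Theorem~\ref{thm:affine}). No differentiability of the
score is used.

For $\gamma\geq0$, our transformations are the positive surjective isometries
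of $L^{1+\gamma}$ \cite{Lam}. The first step of the proof has an analogue for
norms, due to Zaidenberg and to Kalton and Randrianantoanina \cite{KR}: among
rearrangement-invariant spaces on $[0,1]$, only renormings of $L^p$ have
nontrivial isometries. The case $\gamma=0$ is related to the uniqueness of the
Fisher metric \cite{BBM} and to invariance arguments for the KL divergence
\cite{TLV}. The central step here is different. It shows that two models with
the same two integrals must receive the same score, by approximating the data
weakly with data for which a symmetry of finite order carries one model to the
other. The theorems are proved in the appendix.

\section{Notation and definitions}
Let $X=(0,1)^d$, $d\geq1$. We write $|A|$ for the Lebesgue measure of a set
and $\av f$ for the integral of $f$, and we ignore null sets. Let $\F$ be the
set of measurable $f:X\to(0,\infty)$ with $\log f$ bounded. This is the basic
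function class of \cite{KF}. The power means are
\[
M_r(f)=\av{f^r}^{1/r}\quad(r\neq0),\qquad M_0(f)=\exp\av{\log f}.
\]
Throughout, $p=1+\gamma$. For sequences with uniformly bounded logarithms,
$f_n\to f$ denotes convergence in measure, and $g_n\wto g$ means that
$\av{g_nu}\to\av{gu}$ for every bounded $u$.

\begin{definition}[Non-kernel score and divergence]\label{def:score}
A function $S:\F\times\F\to\R$ is a non-kernel score if it satisfies the
following conditions.
\begin{description}
\item[(S1)] If $g_n\wto g$ and $f_n\to f$, then $S(g_n,f_n)\to S(g,f)$.
\item[(S2)] $S(g,f)\geq S(g,g)$, and the inequality is strict whenever $f/g$
is not constant.
\end{description}
Its divergence is $D(g,f)=S(g,f)-S(g,g)$.
\end{definition}
Condition (S1) says that the score does not detect arbitrarily fine
oscillations of the data density. It holds for every continuous function of
finitely many integrals $\av{gU_i(f)}$ and $\av{V_j(f)}$ with $U_i,V_j$
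continuous, but it does not require such a representation. Condition (S2) is
strict propriety in a form that allows the $\gamma$-divergence.

\begin{definition}[Weighted transformation]
Let $\theta$ be a bimeasurable bijection of $X$ with Jacobian $J\in\F$, meaning
that $|\theta(A)|=\int_AJ$. Let $w\in\F$. The map
\[
Lg=w\cdot(g\circ\theta)
\]
is a weighted transformation, and $\ell=(\log w,\log J):X\to\R^2$ is its label.
It is a rearrangement if $w=J=1$. For $\gamma\in\R$, we denote by $\G_\gamma$
the group of weighted transformations with $J=w^{1+\gamma}$ and
$M_{1+\gamma}(w)=1$.
\end{definition}
The last condition is automatic unless $\gamma=-1$. The group $\G_0$ consists
of the ordinary changes of variables for densities.

\begin{definition}[Invariance and equivariance]\label{def:inv}
A weighted transformation $L$ is an invariance of $S$ if there is $h(L)>0$
such that
\[
h(L)D(Lg,Lf)=D(g,f)\quad\text{for all }g,f.
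\]
It is an equivariance of $S$ if, for all $g,f,f'$,
\[
S(g,f)\leq S(g,f')\iff S(Lg,Lf)\leq S(Lg,Lf').
\]
\end{definition}
Invariance is the notion used for affine maps in \cite{KF,Kob}. Equivariance is
weaker. It says exactly that minimum score estimation commutes with $L$ in
every model. The invariances form a group, and so do the equivariances.

\begin{definition}[Arithmetic group]
A group of weighted transformations is arithmetic if there is $\lambda\in\R^2$
such that the label of each element takes its values in a coset of
$\mathbb Z\lambda$.
\end{definition}
One element with a continuous, nonconstant label makes a group nonarithmetic.
So do two elements whose Jacobians take values in the ratios $2$ and $3$,
respectively, whatever their weights. The latter correspond to two changes of
unit applied to a part of the sample space.

\section{Related divergences}
\subsection{H\"older, functional density power, and $\xi$-H\"older scores}
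Let $\gamma>0$. Let $\eta:[0,\infty)\to\R$ be continuous with
\begin{equation}\label{eq:eta}
\eta(1)=-1,\qquad \eta(z)\geq-z^{1+\gamma}.
\end{equation}
Let $\varphi(e^t)$ and $\log\xi(e^t)$ be strictly increasing convex functions
of $t$. The H\"older score \cite{KF}, the score of the FDPD \cite{Ray}, and the
$\xi$-H\"older score \cite{Kob} are
\begin{align*}
S_{\eta,\gamma}(g,f)&=\eta\big(\av{gf^\gamma}/\av{f^p}\big)\av{f^p},\\
S_{\varphi,\gamma}(g,f)&=\gamma\varphi(\av{f^p})-p\,\varphi(\av{gf^\gamma}),\\
S_{\eta,\xi,\gamma}(g,f)&=\eta\big(\xi(\av{gf^\gamma})/\xi(\av{f^p})\big)\,\xi(\av{f^p}).
\end{align*}

\subsection{Scores of H\"older type}
For $\gamma\neq0$, put $Z(g,f)=\av{gf^\gamma}/\av{f^p}$. Under the probability
density $f^p/\av{f^p}$, the numbers $Z(g,f)$ and $M_p(g)/M_p(f)$ are the power
means of $g/f$ of orders $1$ and $p$. Hence
\begin{equation}\label{eq:holder}
\gamma\,\big[M_p(g)-Z(g,f)M_p(f)\big]\geq0,
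\end{equation}
with equality exactly when $g/f$ is constant. This is H\"older's inequality for
$\gamma>0$ and its reverse for $\gamma<0$.

\begin{theorem}\label{thm:list}
Let $\gamma\neq0$, let $T:(0,\infty)^2\to\R$ be continuous, and put
$H(y)=T(1,y)$. Then
\begin{equation}\label{eq:type}
S(g,f)=T\big(Z(g,f),M_{1+\gamma}(f)\big)
\end{equation}
is a non-kernel score if and only if
\begin{equation}\label{eq:cond}
\gamma H\text{ is strictly decreasing}\quad\text{and}\quad
T(z,y)\geq H(zy)\ \text{ for all }z,y>0.
\end{equation}
\end{theorem}

\begin{definition}[H\"older type]
A score of H\"older type of order $\gamma\neq0$ is a score \eqref{eq:type} with
$T$ continuous and satisfying \eqref{eq:cond}. A score of H\"older type of
order $0$ is a score
\begin{equation}\label{eq:type0}
S(g,f)=-c(\av g)\,\Big\langle g\log\frac{f}{\av f}\Big\rangle+\Delta(\av g,\av f),
\end{equation}
where $c>0$ and $\Delta\geq0$ are continuous and $\Delta(m,m)=0$ for all $m$.
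The corresponding divergences are also said to be of H\"older type.
\end{definition}
The three scores of the previous subsection are of H\"older type. The
Itakura--Saito score has order $-1$, with $T(z,y)=z+\log y$. For continuously
differentiable $\varphi$, the limit $\gamma\to0$ of the FDPD given in \cite{Kob}
is the divergence of a score \eqref{eq:type0} with $c=\varphi'$.

\begin{remark}
For $\gamma>0$, the class is larger than the $\xi$-H\"older family, even up to
increasing transformations. For $T(z,y)=-zy+(z-1)^2\max(y-1,0)$, the equality
$T(z,y)=H(zy)$ holds whenever $y\leq1$, but not everywhere. For a
$\xi$-H\"older score, equality for all $z$ and all $y\leq1$ forces
$\log\xi(e^t)$ to be affine and $\eta(z)=-z^p$, so equality holds everywhere.
\end{remark}

\section{Characterization by a weighted symmetry}
By a change of variables, every divergence of H\"older type of order $\gamma$
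is invariant under $\G_\gamma$ with $h=1$. This group contains the
rearrangements and is not arithmetic. The following theorem is the converse.

\begin{theorem}\label{thm:main}
Let $S$ be a non-kernel score on $\F$, and let $\G$ be either its group of
invariances or its group of equivariances. Suppose that $\G$ contains the
rearrangements and is not arithmetic. Then there is a unique $\gamma\in\R$ with
$\G_\gamma\subseteq\G$, and every element of $\G$ is a constant multiple of an
element of $\G_\gamma$. Moreover:
\begin{enumerate}
\item[(a)] If $\G$ is the group of invariances, then $D$ is a divergence of
H\"older type of order $\gamma$.
\item[(b)] If $\G$ is the group of equivariances and $\gamma\neq0$, then there
is a score $\tilde S$ of H\"older type of order $\gamma$ such that, for all
$g,f,f'$,
\[
S(g,f)<S(g,f')\ \Longrightarrow\ \tilde S(g,f)<\tilde S(g,f').
\]
\item[(c)] If $\G$ is the group of equivariances and $\gamma=0$, then $S$ ranks
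the models with $\av f=\av g$ exactly as $-\av{g\log f}$ does.
\end{enumerate}
\end{theorem}
In case (b), every minimizer of $\tilde S$ over a model also minimizes $S$, and
the two estimators coincide whenever $S$ has a unique minimizer.

Every divergence defined by integrals of functions of $g$ and $f$ is invariant
under rearrangements. Among such non-kernel divergences, however many integrals
they use, one invariance with a continuous nonconstant label therefore reduces
the score to a form \eqref{eq:type} or \eqref{eq:type0}. For $\gamma\neq0$, its
nonnegativity always follows from the two inequalities
\[
T\big(Z,M_p(f)\big)\geq H\big(ZM_p(f)\big)\geq H\big(M_p(g)\big).
\]
This explains the common pattern of proof observed in \cite{Kob}.

The next corollary is a counterpart of the uniqueness theorem of \cite{FE}.

\begin{corollary}
In Theorem~\ref{thm:main}(a), suppose that $\gamma\neq0$ and that $D(cg,g)=0$
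for all $c>0$ and $g\in\F$. Then $D$ is the divergence of a strictly monotone
function of $\av{gf^\gamma}/M_p(f)^\gamma$, that is, of a score equivalent to
the $\gamma$-score.
\end{corollary}
\begin{proof}
We have $D(cg,g)=T(c,M_p(g))-H(cM_p(g))$, so $T(z,y)=H(zy)$. \qed
\end{proof}

The theorem also covers divergences in which the data enter through a power,
such as the $\alpha\beta$-divergences \cite{CCA}.

\begin{corollary}
Let $\alpha\neq0$. Suppose that $S$ satisfies (S2), and satisfies (S1) with
$g_n^\alpha\wto g^\alpha$ in place of $g_n\wto g$. If its group of invariances
contains the rearrangements and is not arithmetic, then
$D(g,f)=\tilde D(g^\alpha,f^\alpha)$ with $\tilde D$ of H\"older type of some
order $\gamma$. If $\beta=\alpha\gamma\notin\{0,-\alpha\}$, then $D$ is a
function of $\av{g^{\alpha+\beta}}$, $\av{g^\alpha f^\beta}$, and
$\av{f^{\alpha+\beta}}$.
\end{corollary}
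\begin{proof}
Apply Theorem~\ref{thm:main}(a) to $S(g^{1/\alpha},f^{1/\alpha})$. Its
invariances are those of $S$ with $w$ replaced by $w^\alpha$. \qed
\end{proof}

\begin{remark}\label{rem:sharp}
None of weak continuity, rearrangement invariance, and nonarithmeticity can be
omitted.
\begin{enumerate}
\item[(i)] For every continuous $F\geq0$ vanishing only at $1$, the divergence
$\av{f^pF(g/f)}$ is invariant under $\G_\gamma$.
\item[(ii)] For $d=1$, the score $\sup_I|\int_I(g-f)|$, taken over intervals
$I$, is a non-kernel score. It is invariant under all monotone elements of
$\G_0$, but not under rearrangements.
\item[(iii)] The separable Bregman divergence generated by
$\Phi(t)=t^2(2+\sin\log t)$ is invariant whenever $J=w^2$ and $\log w$ takes
values in $2\pi\mathbb Z$. If it were of H\"older type, its order would be $1$.
Then $D(1,f)$ would depend only on $\av f$ and $\av{f^2}$, so its integrand
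would be quadratic. But the derivative of the integrand is $(t-1)\Phi''(t)$,
which is not affine.
\end{enumerate}
\end{remark}

\section{Characterization of the H\"older divergence}
We now work on the whole space and allow the model to vanish. Let $\F_c$ be the
set of nonzero, nonnegative, bounded measurable functions on $\R^d$ with
bounded support. Definitions~\ref{def:score} and~\ref{def:inv} apply to $\F_c$,
with strictness in (S2) for nonproportional pairs. Convergent sequences are now
required to be uniformly bounded and supported in a common bounded set. As in
\cite{KF,Kob}, $D$ is affine invariant if every map
$g\mapsto|\det\bm\Sigma|\,g(\bm\Sigma\,\cdot+\bm\mu)$ with $\bm\Sigma$
invertible is an invariance. Rearrangement invariance is not assumed.

\begin{theorem}\label{thm:affine}
Let $d\geq2$, and let $S$ be a non-kernel score on $\F_c$. The following
statements are equivalent.
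\begin{enumerate}
\item[(a)] $D$ is affine invariant, and it is invariant under one map
$g\mapsto w\cdot(g\circ\theta)$, where $w>0$ is smooth and $\theta$ is a smooth
diffeomorphism of $\R^d$ with nonconstant Jacobian determinant.
\item[(b)] There are $\gamma,\zeta,c>0$ and a continuous $\eta$ satisfying
\eqref{eq:eta} such that
\[
D(g,f)=\tau(S_{\eta,\gamma}(g,f))-\tau(S_{\eta,\gamma}(g,g)),\qquad
\tau(s)=c\,\mathrm{sign}(s)|s|^\zeta.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:affine}
Compared with \cite[Theorem 4.2]{KF}, Theorem~\ref{thm:affine} exchanges the
integral form and its differentiability for one additional invariance. Some
addition is necessary. For distinct $\gamma_1,\gamma_2>0$, the score
\[
-\prod_{i=1}^2\av{gf^{\gamma_i}}\big/\|f\|_{1+\gamma_i}^{\gamma_i}
\]
is a non-kernel score whose divergence is invariant under all diffeomorphisms
with constant Jacobian. For disjoint supports this divergence equals
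$\|g\|_{1+\gamma_1}\|g\|_{1+\gamma_2}$. That is not a function of one Lebesgue
norm of $g$, so (b) fails. The score in Remark~\ref{rem:sharp}(ii) shows that
$d\geq2$ is also necessary.
\end{remark}

\section{Conclusion and future directions}
The H\"older divergence and the FDPD share the symmetry group $\G_\gamma$.
Under (S1), (S2), and rearrangement invariance, any nonarithmetic group of
invariances contains such a group, and this forces the divergence to be of
H\"older type. Further generalizations within this setting must therefore give
up every invariance with a continuous nonconstant label. We have not classified
the divergences with an arithmetic group, nor proved a version of
Theorem~\ref{thm:affine} that assumes only equivariance. It would also be useful
to know whether approximate invariance implies closeness to H\"older type.

\appendix
\section{Proof of Theorem \ref{thm:list}}
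\begin{lemma}\label{lem:range}
Let $r<s$. There is a continuous path $(f_t)_{t\geq1}$ of simple functions in
$\F$ with $f_1=1$ and $M_r(f_t)/M_s(f_t)\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Let $f_t=1$ outside the set $\{x_1<t^{-\kappa}\}$. If $s>0$, put $f_t=t$ on this
set and choose $\max(r,0)<\kappa<s$. Then $M_r\to1$ and $M_s\to\infty$. If
$s\leq0$, put $f_t=1/t$ there and choose $-s<\kappa<-r$. Then $M_r\to0$ and
$M_s\to1$. \qed
\end{proof}

For $\gamma\neq0$, put
\[
a(g,f)=(Z(g,f),M_p(f)),\qquad
K_m=\{(z,y)\in(0,\infty)^2:\gamma(m-zy)\geq0\}.
\]
For the constant function $m$, we have
$Z(m,f)M_p(f)=m\,(M_\gamma(f)/M_p(f))^\gamma$. Take the path of
Lemma~\ref{lem:range} with $(r,s)=(\gamma,p)$. Then the map
\begin{equation}\label{eq:onto}
[1,\infty)\times(0,\infty)\to K_m,\qquad (t,c)\mapsto a(m,cf_t),
\end{equation}
is continuous, proper, and onto.

The function \eqref{eq:type} always satisfies (S1). If \eqref{eq:cond} holds,
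then (S2) follows from \eqref{eq:holder}. Conversely, assume (S2). The constants
$g=zy$ and $f=y$ give $T(z,y)\geq H(zy)$. If $\gamma(m-y)>0$, then by
\eqref{eq:onto} there is a nonconstant $f$ with $a(m,f)=(1,y)$. Hence
$H(y)>H(m)$. \qed

\section{Proof of Theorem \ref{thm:main}}
All hypotheses and conclusions are preserved by an isomorphism of measure
spaces, so we take $X=(0,1)$. We repeatedly use the fact that two nonatomic
standard measure spaces of equal finite mass are isomorphic. Statements about
$h$ refer to the case in which $\G$ is the group of invariances.

\subsection{The symmetry group}
\begin{lemma}\label{lem:closed}
Membership in $\G$ and the value of $h$ depend only on the label. If the labels
of $L_n\in\G$ are uniformly bounded and converge in measure to the label of
$L$, then $L\in\G$ and $h(L_n)\to h(L)$.
\end{lemma}
\begin{proof}
The function $h$ is a homomorphism, so $h=1$ on involutions. Let $R$ be a
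rearrangement, and let $f=1+\bm1_A$ with $0<|A|<1$. There is an involutive
rearrangement $R'$ with $R'f=Rf$. Comparing $D(1,Rf)$ with $D(1,f)$ gives
$h(R)=1$. Two transformations with the same label differ by a rearrangement,
which proves the first claim.

We may therefore take $\theta_n(x)=\int_0^xJ_n$ and $\theta(x)=\int_0^xJ$. Then
$\theta_n\to\theta$ uniformly. The operators $L_n$ and $L_n^{-1}$ are uniformly
bounded on $L^1$. Approximation by continuous functions gives $L_nk\to Lk$, and
hence also $L_n^{-1}k\to L^{-1}k$, for every $k\in\F$. By (S1), both $L$ and
$L^{-1}$ preserve the relation $S(g,f)\leq S(g,f')$. For invariances,
$h(L_n)=D(g,f)/D(L_ng,L_nf)$ has a positive limit, as we see by taking $f/g$
nonconstant. The invariance identity then passes to the limit. \qed
\end{proof}

For $\lambda=(\lambda_1,\lambda_2)\in\R^2$, a \emph{$\lambda$-swap} is a weighted
transformation of the following kind. Its map $\theta$ is an involution that
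exchanges disjoint sets $A$ and $B$ and fixes all other points. Its label is
$\lambda$ on $A$, $-\lambda$ on $B$, and $0$ elsewhere. Such a swap exists
whenever $|B|=e^{\lambda_2}|A|$, and it is its own inverse. Let $\Lambda$ be the
set of $\lambda$ for which all $\lambda$-swaps belong to $\G$.

\begin{lemma}\label{lem:group}
If $\G$ contains the rearrangements, then $\Lambda$ is a closed subgroup of
$\R^2$. It contains the difference of any two essential values of the label of
any $L\in\G$.
\end{lemma}
\begin{proof}
Let $\alpha\neq\beta$ be essential values of the label $\ell$ of $L$, and put
$\lambda=\alpha-\beta$. For small $\varepsilon$, choose sets $A,B$ of positive
measure less than $\varepsilon$ on which $\ell$ is within $\varepsilon$ of
$\alpha$ and $\beta$, respectively, and such that $|\theta(A)|=|\theta(B)|$.
Let $R$ be an involutive rearrangement that exchanges $\theta(A)$ and
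$\theta(B)$ and fixes the rest. Then
\begin{equation}\label{eq:conj}
LRL^{-1}k=w\cdot\big((k/w)\circ\sigma\big),
\end{equation}
where $\sigma$ exchanges $A$ and $B$. The label of this element of $\G$ is
$\ell-\ell\circ\sigma$. It is within $2\varepsilon$ of $\lambda$ on $A$, within
$2\varepsilon$ of $-\lambda$ on $B$, and zero elsewhere. In particular,
$|B|=e^{\lambda_2+O(\varepsilon)}|A|$.

Consider any $\lambda$-swap, with sets $A^*$ and $B^*$. Conjugating by
rearrangements, we place disjoint copies of $(A,B)$ inside $(A^*,B^*)$ until
the uncovered part has measure $O(\varepsilon)$. The product of the
corresponding copies of \eqref{eq:conj} lies in $\G$. As $\varepsilon\to0$, its
label converges boundedly in measure to that of the swap. Thus
$\lambda\in\Lambda$ by Lemma~\ref{lem:closed}.

Clearly $0\in\Lambda$. Applying the result just proved to a product of two
swaps with disjoint supports shows that $\Lambda$ is closed under differences.
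It is a closed set by Lemma~\ref{lem:closed}. \qed
\end{proof}

\begin{lemma}\label{lem:line}
There is $p\in\R$ such that $\Lambda=\{(s,ps):s\in\R\}$.
\end{lemma}
\begin{proof}
We first show that $\Lambda$ contains no sequence $(s_n,t_n)$ with $s_n$ bounded
and $t_n\to\infty$. Suppose that it does, with $s_n\to s$. Let $B=(0,1/2)$ and
\[
f=1+\bm1_B,\qquad f'=1+\delta\bm1_{(3/4,1)}.
\]
By (S1) and (S2), $S(1,f')<S(1,f)$ for small $\delta>0$. Let $L_n$ be an
$(s_n,t_n)$-swap of a set $A_n\subset(1/2,3/4)$ with $B$. Then $|A_n|\to0$, and
\[
L_n1\to g_*,\qquad L_nf\to g_*,\qquad L_nf'\to g_*f',
\]
where $g_*$ equals $e^{-s}$ on $B$ and $1$ elsewhere. Equivariance and (S1) give
$S(g_*,g_*f')\leq S(g_*,g_*)$, contradicting (S2).

A subgroup that spans $\R^2$ contains such a sequence, and so does a nontrivial
subgroup of the second axis. Hence $\Lambda$ lies in a line $\{(s,ps)\}$. By
Lemma~\ref{lem:group}, every label in $\G$ takes its values in a coset of
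$\Lambda$. Since $\G$ is not arithmetic, $\Lambda$ is neither trivial nor
cyclic. Being closed, it is the whole line. \qed
\end{proof}

Put $\gamma=p-1$. For each element of $\G$, the ratio $J/w^p$ is constant, so
that element is a constant multiple of an element of $\G_\gamma$. This also
shows that $\G$ contains no $\G_{\gamma'}$ with $\gamma'\neq\gamma$.

\begin{lemma}\label{lem:all}
We have $\G_\gamma\subseteq\G$, and $h=1$ on $\G_\gamma$.
\end{lemma}
\begin{proof}
The label of an element of $\G_\gamma$ is determined by its weight. By
Lemma~\ref{lem:closed}, it suffices to treat a simple weight $w$ with
$M_p(w)=1$. Let $\alpha$ and $\beta$ be the largest and smallest values of $w$.
If $\alpha>\beta$, put $s=\frac12\log(\alpha/\beta)$. Apply to the function $w$
an $(s,ps)$-swap with $A\subseteq\{w=\alpha\}$ and $B\subseteq\{w=\beta\}$, where
one of the inclusions is an equality. Both values are replaced by
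$\sqrt{\alpha\beta}$ on $A\cup B$. Thus one extreme value of $\log w$
disappears, and only the midpoint of the range can be added.

Repeat this operation. The number of values never increases. While the range
of the logarithm is longer than $3/4$ of its initial length, each step removes
a value from the outer quarters of the initial range and adds none there. The
length therefore falls to at most $3/4$ of its initial value in finitely many
steps, and so it tends to zero.

The swaps lie in $\G_\gamma$ and preserve $M_p$. We obtain products $L_n$ of
swaps with $e^{-\varepsilon_n}\leq L_nw\leq e^{\varepsilon_n}$ and
$\varepsilon_n\to0$. Since $L_n^{-1}$ is positive and linear, its weight
$L_n^{-1}1$ converges uniformly to $w$. As $h(L_n^{-1})=1$,
Lemma~\ref{lem:closed} completes the proof. \qed
\end{proof}

\subsection{Reduction to two integrals}
Let $E_q(v)=(e^{qv}-1)/q$ for $q\neq0$, and let $E_0(v)=v$. Fix rational numbers
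$v_1,\dots,v_k$, not necessarily distinct. A \emph{cycle} $C$ is a finite
sequence of real numbers $u_0,\dots,u_n=u_0$ together with indices
$i_0,\dots,i_{n-1}$ such that $u_{j+1}-u_j=v_{i_j}$. Define $C^q\in\R^k$ by
\[
C^q_i=\sum_{j:\,i_j=i}e^{qu_j}.
\]
Since $e^{qu}E_q(v)=E_q(u+v)-E_q(u)$, the vector $C^q$ belongs to the cone
\[
V_q=\Big\{b\in[0,\infty)^k:\sum_ib_iE_q(v_i)=0\Big\}.
\]

\begin{lemma}\label{lem:cycle}
Let $\mu\in V_\gamma$ and $\rho\in V_p$ have positive coordinates. Then there
are finitely many cycles $C$ and numbers $t_C>0$ such that
\[
\mu=\sum_Ct_CC^\gamma,\qquad \rho=\sum_Ct_CC^p.
\]
\end{lemma}
\begin{proof}
Let $W\subseteq V_\gamma\times V_p$ be the convex cone generated by the pairs
$(C^\gamma,C^p)$. Translating a cycle by $s$ changes its pair into
$e^{\gamma s}(C^\gamma,e^sC^p)$. Letting $s\to\pm\infty$, we see that
$\overline W$ contains $(C^\gamma,0)$ and $(0,C^p)$.

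Because $E_q(v)$ has the sign of $v$, an extreme ray of $V_q$ is supported either
on one index with $v_i=0$ or on two indices with $v_i>0>v_j$. It is the only ray
of $V_q$ with that support. By rationality, there is a cycle that uses exactly
these indices, and its vector $C^q$ spans the ray. Hence
$\overline W=V_\gamma\times V_p$. A convex set contains the relative interior of
its closure \cite[Theorem 6.3]{Roc}, and $(\mu,\rho)$ lies in this relative
interior. \qed
\end{proof}

\begin{lemma}\label{lem:key}
Let $g,f,f'\in\F$ and $v=\log(f'/f)$. If
\begin{equation}\label{eq:two}
\av{gf^\gamma E_\gamma(v)}=0,\qquad \av{f^pE_p(v)}=0,
\end{equation}
then $S(g,f)=S(g,f')$.
\end{lemma}
\begin{proof}
\emph{Step 1: symmetries of finite order.}
Suppose that $L\in\G$ has finite order and that $L\tilde g=\tilde g$. Then
$S(\tilde g,Lf)=S(\tilde g,f)$. Indeed, a strict inequality would make the
periodic sequence $S(\tilde g,L^jf)$ strictly monotone.

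\emph{Step 2: simple ratios.}
Suppose that $X$ is partitioned into sets $X_1,\dots,X_k$ of positive measure,
that $g/f$ is constant on each $X_i$, and that $v$ equals a rational number
$v_i$ there. Put
\[
\mu_i=\int_{X_i}gf^\gamma,\qquad \rho_i=\int_{X_i}f^p.
\]
Then $g/f=\mu_i/\rho_i$ on $X_i$. By \eqref{eq:two}, Lemma~\ref{lem:cycle}
applies. Its formula for $\rho$ allows us to partition $X$ into sets
$Y_{C,j}\subseteq X_{i_j}$, one for each step of each cycle, with
\[
\int_{Y_{C,j}}f^p=t_Ce^{pu_j}.
\]
Define $\tilde g=e^{-u_j}f$ on $Y_{C,j}$. All sets belonging to the cycle $C$
have the same mass $t_C$ under the measure $\tilde g^p\,dx$. Hence there is a
bijection $\sigma$ of finite order that preserves this measure and maps each
$Y_{C,j}$ onto $Y_{C,j+1}$, with indices taken cyclically. The transformation
\[
Lk=\tilde g\cdot\big((k/\tilde g)\circ\sigma\big)
\]
belongs to $\G_\gamma$, has finite order, and fixes $\tilde g$. On $Y_{C,j}$ we
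have $Lf=e^{u_{j+1}-u_j}f=f'$. Step 1 gives $S(\tilde g,f)=S(\tilde g,f')$.

We are still free to choose the positions of the sets. For each dyadic interval
$I$ of length $2^{-n}$, let $Y_{C,j}$ occupy the fraction
$t_Ce^{pu_j}/\rho_{i_j}$ of $X_{i_j}\cap I$, as measured by $f^p\,dx$. Call the
resulting function $\tilde g_n$. The formula for $\mu$ gives
\[
\int_{X_i\cap I}\tilde g_nf^\gamma
=\frac1{\rho_i}\sum_C\sum_{j:\,i_j=i}t_Ce^{\gamma u_j}\int_{X_i\cap I}f^p
=\int_{X_i\cap I}gf^\gamma.
\]
The functions $\log\tilde g_n$ are uniformly bounded, so $\tilde g_n\wto g$.
Condition (S1) yields $S(g,f)=S(g,f')$.

\emph{Step 3: the general case.}
We may assume that $v\neq0$. Choose simple functions $r_n\to g/f$ and
rational-valued simple functions $v_n\to v$, with uniform convergence. Fix an
integer $N>1+\sup_n\|v_n\|_\infty$. Since $\av{f^pE_p(v_n)}\to0$, we can make
this integral vanish by resetting $v_n$ to $N$ or $-N$ on an interval whose
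length tends to zero.

By \eqref{eq:two}, the positive and negative parts of $r_nf^pE_\gamma(v_n)$ then
have integrals with the same positive limit. Multiplying $r_n$ on $\{v_n>0\}$
by a constant that tends to $1$ makes these integrals equal. Step 2 applies to
the triple $(r_nf,f,e^{v_n}f)$, and (S1) gives the result. \qed
\end{proof}

\subsection{Completion of the proof for $\gamma\neq0$}
Condition \eqref{eq:two} says that $a(g,f)=a(g,f')$. By Lemma~\ref{lem:key},
for each constant $m>0$ there is a function $T_m$ on $K_m$ with
$S(m,f)=T_m(a(m,f))$. It is continuous because \eqref{eq:onto} is a quotient
map.

If $M_p(g)=m$, an element of $\G_\gamma$ with weight $g/m$ maps $m$ to $g$ and
preserves $a$. By Lemma~\ref{lem:all}, the two numbers
\begin{equation}\label{eq:diff}
S(g,f)-S(g,f')\qquad\text{and}\qquad T_m(a(g,f))-T_m(a(g,f'))
\end{equation}
have the same sign. In case (a), they are equal.

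Let $\gamma(m'-m)>0$, so that $K_m\subset K_{m'}$. Take $b,b'\in K_m$, and choose
simple $f,f'$ with $a(m,f)=b$ and $a(m,f')=b'$. By Lemma~\ref{lem:range}, there
is a simple $k\in\F$ with $\av k=m$ and $M_p(k)=m'$. Consider the partition
generated by $f$, $f'$, and the dyadic intervals of length $2^{-n}$. Let $g_n$
have, conditionally on each cell, the distribution that $k$ has on $X$. Then
\[
g_n\wto m,\qquad M_p(g_n)=m',\qquad a(g_n,f)=b,\qquad a(g_n,f')=b'.
\]
Apply (S1) and \eqref{eq:diff} to $g_n$. In cases (a) and (b), respectively, we
obtain
\begin{gather}
T_{m'}(b)-T_{m'}(b')=T_m(b)-T_m(b'),\label{eq:card}\\
T_m(b)<T_m(b')\ \Longrightarrow\ T_{m'}(b)<T_{m'}(b').\label{eq:ord}
\end{gather}
The sets $K_m$ are nested, and their interiors cover $(0,\infty)^2$.

In case (a), \eqref{eq:card} shows that the $T_m$ agree, up to additive
constants, with one continuous function $T$ on $(0,\infty)^2$. By
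\eqref{eq:diff}, $D(g,f)=T(a(g,f))-T(a(g,g))$. Thus $T\circ a$ satisfies (S2),
and it is of H\"older type by Theorem~\ref{thm:list}.

In case (b), write $b\prec b'$ if $T_m(b)<T_m(b')$ for some $m$. By
\eqref{eq:ord}, this relation is asymmetric and open. Moreover, $b\prec b''$
implies that $b\prec b'$ or $b'\prec b''$, for every $b'$. It is therefore the
strict part of a continuous total preorder. Such a preorder on a second
countable space is represented by a continuous real function $T$ \cite{Deb}.
By \eqref{eq:diff}, $\tilde S=T\circ a$ has the property stated in (b). In
particular, it inherits the strict inequality in (S2), and the weak inequality
follows by continuity. Theorem~\ref{thm:list} shows that $\tilde S$ is of
H\"older type.

\subsection{Completion of the proof for $\gamma=0$}
Now put
\[
a(g,f)=\big(\mathrm{KL}(g/\av g,f/\av f),\av f\big),\qquad
K_m=[0,\infty)\times(0,\infty).
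\]
Again \eqref{eq:two} says that $a(g,f)=a(g,f')$, and $\G_0$ preserves $a$. The
first coordinate of $a(m,f)$ is $\log(M_1(f)/M_0(f))$. Hence \eqref{eq:onto},
the continuity of $T_m$, and \eqref{eq:diff} remain valid.

Given $t>0$, choose a simple $k$ with $\av k=m$ and $\mathrm{KL}(k/m,1)=t$, and
construct $g_n$ as above. Then $\av{g_n}=m$ and $a(g_n,f)=a(m,f)+(t,0)$, and
likewise for $f'$. It follows that translation by $(t,0)$ preserves strict
inequalities between values of $T_m$. In case (a), it preserves their
differences.

By (S2), $T_m(0,m)<T_m(s,m)$ for $s>0$. Translating this inequality shows that
$T_m(\cdot,m)$ is strictly increasing, which proves (c).

In case (a), put $\Psi_m=T_m-T_m(0,m)$, so that $D(g,f)=\Psi_{\av g}(a(g,f))$.
Preservation of differences gives
\[
\Psi_m(s+t,y)=\Psi_m(s,y)+\Psi_m(t,m).
\]
Taking $y=m$ and using continuity, we get $\Psi_m(t,m)=m\,c(m)\,t$ with
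$c(m)>0$. Taking $s=0$, we get $\Psi_m(t,y)=m\,c(m)\,t+\Delta(m,y)$, where
$\Delta(m,y)$ is the divergence between the constants $m$ and $y$. The functions
$c$ and $\Delta$ are continuous by (S1). Thus $D$ is the divergence of a score
\eqref{eq:type0}. \qed

\section{Proof of Theorem \ref{thm:affine}}
If (b) holds, then $D$ is affine invariant with
$h=|\det\bm\Sigma|^{-\gamma\zeta}$. It is also invariant under every
diffeomorphism with the weight $w=J^{1/(1+\gamma)}$. Hence (a) holds.

Assume (a), and let $L$ be the given map. As in Lemma~\ref{lem:closed}, a
weighted transformation $L'$ is an invariance whenever there are invariances
$L_n$ with $L_nk\to L'k$ for all $k\in\F_c$. This applies when diffeomorphisms
converge locally in $C^1$ to a diffeomorphism and their weights converge locally
uniformly to a positive function.

\subsection{Invariance under rearrangements}
Consider smooth families $(\theta_\varepsilon,w_\varepsilon)$ of invariances
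that equal the identity at $\varepsilon=0$. Let $\mathfrak s$ be the set of
derivatives of $(\theta_\varepsilon,\log w_\varepsilon)$ at $\varepsilon=0$.
Each element is a pair consisting of a vector field and a function. Composition
and reparametrization show that $\mathfrak s$ is a vector space. By conjugation,
it is preserved by every smooth change of variables that is an invariance with
constant weight, and in particular by affine maps.

If $(V,0)\in\mathfrak s$ and $V$ is complete, then the flow of $V$, with weight
$1$, consists of invariances. Indeed, by the convergence of Euler's method, the
$n$th iterate of the member $\varepsilon=t/n$ of the family converges locally in
$C^1$ to the flow at time $t$, and its weight tends to $1$.

The map $\theta$ is not affine. By the fundamental theorem of affine geometry,
which requires $d\geq2$, it bends some line. Hence there are a point $x_0$ and a
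vector $e$ such that $Q(e)$ is not a multiple of $e$, where
\[
Q(x)=\tfrac12\,\theta'(x_0)^{-1}\theta''(x_0)[x,x].
\]
Composing $L$ with affine maps gives the invariances
\[
L_\varepsilon k(x)=w(x_0+\varepsilon x)\,
k\Big(\frac{\theta(x_0+\varepsilon x)-\theta(x_0)}{\varepsilon}\Big).
\]
Their limit $L_0$ is also an invariance. The family $L_\varepsilon L_0^{-1}$
shows that $(Q,l)\in\mathfrak s$ for a linear function $l$. After a linear
conjugation, $Q$ maps the second coordinate vector to the first, so the
coefficient of $x_2^2\partial_1$ in $Q$ is $1$.

A positive diagonal matrix with entries $t_i$ multiplies $x_jx_k\partial_i$ by
$t_jt_k/t_i$, and it multiplies the function $x_j$ by $t_j$. The character
$t_2^2/t_1$ occurs only for $x_2^2\partial_1$. Distinct characters are linearly
independent, so $(x_2^2\partial_1,0)\in\mathfrak s$. From now on we omit the
zero second component.

Exchanging coordinates and taking the flow, we find that the shears
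$x_2\mapsto x_2+tx_1^2$ are invariances. They carry $x_2^n\partial_1$ to
\[
(x_2-tx_1^2)^n(\partial_1+2tx_1\partial_2).
\]
If $x_2^n\partial_1\in\mathfrak s$, then every coefficient of this polynomial in
$t$ lies in $\mathfrak s$. The leading coefficient gives
$x_1^{2n+1}\partial_2\in\mathfrak s$. Thus $x_2^n\partial_1\in\mathfrak s$ for
arbitrarily large $n$, and hence, by translation, for all $n$. Powers of linear
forms span the polynomials. Consequently, every shear $x_i\mapsto x_i+P$, with
$P$ a polynomial in the other coordinates, is an invariance. By locally bounded
approximation almost everywhere, the same holds for bounded measurable $P$.

In a dyadic grid of cubes, we can therefore shift any single row by one cube,
in any coordinate direction. The commutator of the shifts of two rows that meet
in one cube is a $3$-cycle of neighboring cubes. The supports of these
$3$-cycles connect the grid, so they generate all even finite permutations of
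the cubes. Every finite permutation is even on the next finer grid. Dyadic
permutations of a cube approximate each of its measure-preserving bijections,
in the sense of strong convergence of the composition operators \cite{Hal}.
Hence every rearrangement that is the identity outside a bounded set is an
invariance.

\subsection{Identification of the score}
After composing $L$ with an affine map, we may assume that its Jacobian is not
constant on $X=(0,1)^d$. Extend the functions in $\F$ by zero. The restriction
of $S$ to $\F$ is a non-kernel score whose invariances include the
rearrangements.

Let $\ell$ be the label of $L$, and let $x,x'\in X$ be distinct. Apply
\eqref{eq:conj} with small neighborhoods $A,B\subset X$ of $x,x'$. This gives
invariances of the restricted score whose labels take the value $0$ and values
arbitrarily close to $\ell(x)-\ell(x')$. By Lemma~\ref{lem:group},
$\ell(x)-\ell(x')\in\Lambda$. Since $\ell$ is continuous and nonconstant,
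$\Lambda$ is not discrete, and the group is not arithmetic. By
Theorem~\ref{thm:main}(a), $D$ is of H\"older type on $\F$, of some order
$\gamma$.

Suppose that $\gamma\leq0$. Let $f_n$ equal $1/n$ on a subset of $X$ and $1$ on
the rest of $X$. Give the subset measure $n^\gamma$ if $\gamma<0$, and measure
$1/\log n$ if $\gamma=0$. Then $f_n\to\bm1_X$ in $\F_c$, so $D(\bm1_X,f_n)\to0$.
However, the formula for $D$ gives the limit
$T(2,1)-H(1)\geq H(2)-H(1)>0$ if $\gamma<0$, and the limit $c(1)>0$ if
$\gamma=0$. Therefore $\gamma>0$.

Put $\bar T(x,y)=T(x/y,y^{1/p})$. By continuity,
\begin{equation}\label{eq:final}
D(g,f)=\bar T(\av{gf^\gamma},\av{f^p})-\bar T(\av{g^p},\av{g^p})
\end{equation}
for all $g,f\in\F_c$ that vanish outside $X$ and satisfy $\av{gf^\gamma}>0$.
Take $g,f$ with disjoint supports in $X$. Then
$D(g+\varepsilon\bm1_X,f+\varepsilon\bm1_X)$ has a finite limit as
$\varepsilon\to0$, while $Z\to0$. By \eqref{eq:cond}, $H(0+)$ is finite. We
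normalize $T$ so that $H(0+)=0$.

Contracting the supports towards the center of $X$, as densities, multiplies the
three integrals in \eqref{eq:final} by a common factor $\lambda$. Every
$\lambda\geq1$ occurs. Any two points $b,b'\in(0,\infty)^2$ are attained as
$(\av{gf^\gamma},\av{f^p})$ with a common $g$, by \eqref{eq:onto}. Affine
invariance therefore gives $\kappa(\lambda)>0$ such that
\[
\bar T(\lambda b)-\bar T(\lambda b')=\kappa(\lambda)\big[\bar T(b)-\bar T(b')\big].
\]
Letting $b'\to0$ along the diagonal, we obtain
$\bar T(\lambda b)=\kappa(\lambda)\bar T(b)$. The function $\kappa$ is
continuous and multiplicative, so $\bar T$ is homogeneous of some degree
$\zeta$. Since $H$ decreases strictly from $H(0+)=0$, we have
$\bar T(y,y)=-cy^\zeta$ with $c,\zeta>0$.

Define $\eta(z)=\tau^{-1}(\bar T(z,1))$ for $z>0$, with $\tau$ as in (b). Then
\[
\bar T(x,y)=\tau\big(\eta(x/y)\,y\big),
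\]
and \eqref{eq:cond} becomes \eqref{eq:eta}. The limit for disjoint supports used
above shows that $\eta(0+)$ exists. With $\eta(0)=\eta(0+)$, the formula in (b)
holds for all pairs that vanish outside $X$. Finally, any pair in $\F_c$ is
brought into $X$ by a contraction, which multiplies both sides of that formula
by $\lambda^\zeta$. This proves (b). \qed

\end{document}
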